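\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\len}{len}

\title[Patrolling games with a small detection radius]{Patrolling Games with a Small Detection Radius: Higher Dimensions and Arbitrary Attack Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A patroller with unit speed and detection radius $r$ tries to intercept an attack of duration $m$ in a compact set $Q$. Garrec showed that the value of this game is equivalent to $2rm/\lambda(Q)$ as $r\to0$, for fixed $m>0$ and a class of regions of the Euclidean plane. We extend this to every dimension $n\ge2$ and every norm, uniformly in $m\ge0$. We assume that $Q$ has positive volume, a null boundary and a quantitative connectedness property; Garrec's regions and connected Lipschitz domains qualify. The value is equivalent to $F(\theta)$, where $\theta$ is the largest volume that can be swept during an attack divided by the volume of $Q$, and $F$ depends only on the normed space. In the plane $F(\theta)=\min(\theta,1)$, and on Garrec's regions the relative error is $O(r)$. For the Euclidean norm and $n\ge3$, we have $F(\theta)=\theta$ for small $\theta$ but $F(1)<1$, and $F$ converges uniformly to Koopman's random search formula $1-e^{-\theta}$ as $n\to\infty$.
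\end{abstract}

\maketitle

\section{Introduction}

An underwater vehicle guarding a harbor, or a drone guarding an airspace, carries a sensor whose range is small compared with the region to be protected. A planner can easily compute how much volume the sensor sweeps while an attack is under way. What matters, however, is the probability of stopping an adversary who chooses where and when to strike. The two may differ, because the vehicle must follow a continuous route and may have to sweep some places twice.

The continuous patrolling game of \citet{G} models this situation. For the planar regions that he calls simple search spaces, with the Euclidean norm and a fixed attack duration $m>0$, he proves that the value satisfies
\begin{equation}\label{garrec}
V_Q(m,r)\sim\frac{2rm}{\lambda(Q)}
\end{equation}
as the detection radius $r$ goes to $0$ \citep[Theorem 3.13]{G}. In this regime almost every attack succeeds. We study the value in any dimension $n\ge 2$ and let $m$ depend arbitrarily on $r$, so that the patroller may win with substantial probability.

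\subsection{Contribution}

Let $\theta$ be the largest volume that can be swept in time $m$, divided by $\lambda(Q)$. We work with \emph{tame} search spaces and with the subclass of \emph{regular} ones (Definition~\ref{def:spaces}). Simple search spaces, convex bodies and closures of bounded connected Lipschitz domains are regular.

Our main result, Theorem~\ref{thm:main}, states that for every norm on $\R^n$, $n\geq 2$, there is a function $F$ such that, for every tame $Q$,
\[
V_Q(m,r)\sim F(\theta)\quad\text{as }r\to0,\text{ uniformly in }m\ge0 .
\]
Moreover $F(\theta)=\theta$ as long as $\theta$ does not exceed a packing density $\delta>0$. In that range the relative error is $O(r)$ for regular $Q$ (Theorem~\ref{thm:lanes}), and this order cannot be improved in general. In the plane $\delta=1$, so \eqref{garrec} becomes a formula with an error term that holds for all attack durations.

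The planar formula $F(\theta)=\min(\theta,1)$ fails for the Euclidean norm when $n\ge3$, and for every strictly convex norm when $n\ge4$ (Theorem~\ref{thm:gap}). For the Euclidean norm, $F$ converges uniformly to $1-e^{-\theta}$ as $n\to\infty$ (Theorem~\ref{thm:koopman}). In a fixed Euclidean dimension $n\ge3$, there remains a bounded interval of values of $\theta$ on which we have only a variational description of $F$.

\subsection{Related literature}

\subsubsection{Patrolling games}
The discrete game is due to \citet{AMP}. The continuous game has been developed further on networks by \citet{ABLP} and \citet{BL}. For regions with a detection radius, the closest result we know is \eqref{garrec}. Its proof runs, with a random time shift, along a short tour passing within $r$ of every point \citep[Lemma 3.39]{AG}. We keep the random time shift, as well as the uniform attack. By Theorem~\ref{thm:gap}, no covering tour is short enough for that proof in Euclidean $\R^3$, so we use random tours that each cover only part of $Q$. The case $m=0$ is the hiding game, whose asymptotic value \citet[Theorem 4.4]{G} found for all compact sets of positive measure, a larger class than ours.

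\subsubsection{Covering problems}
The expression $1-e^{-\theta}$ is the random search formula of \citet{K}. There it describes a searcher who sweeps at random, whereas here it arises from optimal play. Our method of cutting and rejoining curves comes from the traveling salesman problem \citep{F,BHH}. Partial coverings by equal balls were studied by \citet{EFR}, and \citet{HK} used Gaussian correlation to bound antipodal partial coverings of spheres. To handle neighborhoods of curves we use the correlation inequality of \citet{R}, together with ideas of \citet{NT} and \citet{M}.

\subsection{Organization of the paper}
Section~\ref{sec:model} defines the game and the search spaces. Section~\ref{sec:value} gives the asymptotic value, and Section~\ref{sec:F} studies $F$ in dimension three and more. The longer proofs are in the Appendix.

\subsection{Notations}
Throughout, $n\ge2$ and $\|\cdot\|$ is a norm on $\R^n$, with distance $d$ and closed unit ball $B$. We put $B_r=rB$ and $Q_R=[0,R]^n$. The Euclidean norm is $|\cdot|$. Lebesgue measure is $\lambda$, or $\lambda_{n-1}$ on a hyperplane. A \emph{curve} is a rectifiable path, possibly constant, and the same letter denotes its image. Its length $\len$ is measured with $\|\cdot\|$.

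\section{The model}\label{sec:model}

\subsection{Patrolling games}
Let $Q\subset\R^n$ be nonempty and compact, $m\ge0$ and $r>0$. The patroller selects a \emph{walk}, that is, a $1$-Lipschitz map $w:\R_+\to Q$. The attacker selects an \emph{attack} $(y,t)\in Q\times\R_+$. The walk \emph{detects} the attack if $d(y,w([t,t+m]))\le r$. By \citet[Proposition 3.1]{G}, the game has a value in mixed strategies, and
\begin{equation}\label{minimax}
V_Q(m,r)=\inf_\nu\max_w\ \nu\{\text{attacks detected by }w\},
\end{equation}
where $\nu$ ranges over finitely supported probability measures. The value is nondecreasing in $m$.

Our walks will depend on a random parameter. By \eqref{minimax} it is enough to average, for each fixed attack, a measurable lower bound on the payoff. The walk itself need not depend measurably on the parameter.

\subsection{Search spaces}
Some connectedness must be assumed, since in a totally disconnected set the patroller cannot move.

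\begin{definition}\label{def:spaces}
Let $Q\subset\R^n$ be compact with $\lambda(Q)>0$.
\begin{itemize}
\item[i)] $Q$ is \emph{tame} if $\lambda(\partial Q)=0$ and there is $C$ such that, among any $k\ge2$ points of $Q$, two are joined by a curve in $Q$ of length at most $Ck^{-1/n}$.
\item[ii)] $Q$ is \emph{regular} if there is $C$ such that, for every $s\in(0,1]$, there is a curve $G_s$ in $Q$ of length at most $Cs^{2-n}$ to which each point of $\partial Q$ is joined by a curve in $Q$ of length at most $Cs$.
\end{itemize}
\end{definition}

Recall that $Q$ is \emph{quasiconvex} if any two points $x,y\in Q$ are joined in $Q$ by a curve of length $O(\|x-y\|)$. By the pigeonhole principle, a quasiconvex compact set with positive measure and null boundary is tame, even if its boundary is fractal.

\begin{lemma}\label{lem:spaces}
Simple search spaces, and closures of bounded connected Lipschitz domains, are regular. A regular search space is tame and satisfies $\lambda(\partial Q+B_s)=O(s)$ as $s\to0$.
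\end{lemma}

The proof, which recalls the definition of a simple search space, is in the Appendix.

\section{The asymptotic value}\label{sec:value}

\subsection{A general upper bound}

\begin{definition}
The \emph{sweep constant} of the norm and the \emph{effort} of the patroller are
\[
\sigma=\max_{\|v\|=1}|v|\,\lambda_{n-1}(B|v^\perp),\qquad
\theta(m,r)=\frac{\sigma r^{n-1}m+\lambda(B_r)}{\lambda(Q)},
\]
where $B|v^\perp$ is the orthogonal projection of $B$ on $v^\perp$. We fix a maximizer $v$ and put $K=B|v^\perp$. Let $\delta\in(0,1]$ be the density of a densest lattice packing of $v^\perp$ by $K$, and $\bar\delta\ge1$ that of a thinnest lattice covering.
\end{definition}

In the plane $K$ is an interval, so $\delta=\bar\delta=1$. In Euclidean $\R^3$ we have $\sigma=\pi$, $\delta=\pi/\sqrt{12}\approx0.907$ and $\bar\delta=2\pi/\sqrt{27}\approx1.209$.

The next lemma combines a classical tube estimate with the argument of \citet[Proposition 3.4]{G}.

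\begin{lemma}\label{lem:tube}
Every curve $\Gamma$ satisfies $\lambda(\Gamma+B_r)\le\sigma r^{n-1}\len\Gamma+\lambda(B_r)$. Hence $V_Q(m,r)\le\theta(m,r)$ whenever $\lambda(Q)>0$.
\end{lemma}

\begin{proof}
Moving $B_r$ along a vector $z$ sweeps, outside its initial position, the volume $|z|\lambda_{n-1}(B_r|z^\perp)\le\sigma r^{n-1}\|z\|$. Summing gives the estimate for polygonal curves. For any $\eta>0$, a general curve satisfies $\Gamma+B_r\subset\Gamma'+B_{r+\eta}$ for some inscribed polygonal curve $\Gamma'$, and we let $\eta\to0$. The bound on the value follows by attacking a uniform point of $Q$ at time $0$.
\end{proof}

\subsection{Patrolling along lanes}

The patroller can nearly attain this bound as long as $\theta\le\delta$. She follows parallel lanes whose neighborhoods do not overlap, and she translates the whole family of lanes at random.

\begin{theorem}\label{thm:lanes}
Let $Q$ be tame. There is a function $\varepsilon(r)$, tending to $0$ with $r$, such that for all small $r$ and all $m\ge0$,
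\[
(1-\varepsilon(r))\min(\theta(m,r),\delta)\le V_Q(m,r)\le\min(\theta(m,r),1).
\]
If $Q$ is regular, one can take $\varepsilon(r)=O(r)$.
\end{theorem}

The proof is in the Appendix. For tame $Q$ and fixed $m>0$ it follows that $V_Q(m,r)\sim\sigma r^{n-1}m/\lambda(Q)$. In the setting of \eqref{garrec} we obtain the following.

\begin{corollary}
If $Q$ is a simple search space in the Euclidean plane, then, uniformly in $m\ge0$,
\[
V_Q(m,r)=(1-O(r))\min\left(\frac{2rm+\pi r^2}{\lambda(Q)},1\right).
\]
\end{corollary}

\begin{example}
The order $O(r)$ in Theorem~\ref{thm:lanes} cannot be improved in general. Take $Q=[0,1]^n$ with the maximum norm, $m=0$ and $r=1/(2k-1)$, where $k\geq2$. The $k^n$ points of the grid of mesh $1/(k-1)$ are more than $2r$ apart. Attacking a uniform grid point gives $V_Q(0,r)\le k^{-n}=(1+r)^{-n}\theta(0,r)$.
\end{example}

\subsection{An asymptotic result for all attack durations}

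For longer attacks, the value is governed by a covering problem in which neither $Q$ nor the attacker appears.

\begin{definition}
For $\theta\ge0$ let
\[
f_R(\theta)=\sup\left\{\frac{\lambda((\Gamma+B)\cap Q_R)}{R^n}\ \middle|\ \Gamma\text{ a curve in }\R^n,\ \sigma\len\Gamma\le\theta R^n\right\}.
\]
The \emph{limit function} of the norm is $F(\theta)=\limsup_{R\to\infty}f_R(\theta)$.
\end{definition}

\begin{proposition}\label{prop:F}
The function $F$ is nondecreasing and $1$-Lipschitz, and
\[
1-e^{-\theta}\le F(\theta)\le\min(\theta,1).
\]
Moreover $F(\theta)=\theta$ for $\theta\le\delta$, and $F(\theta)=1$ for $\theta\ge\bar\delta$.
\end{proposition}

We now state the main result. The patroller repeats a nearly optimal curve in the cells of a randomly translated grid. Conversely, any walk in $Q$ can be cut up and reassembled into a curve for the cube, which shows that the uniform attack is asymptotically optimal.

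\begin{theorem}\label{thm:main}
For every $n\ge2$, every norm on $\R^n$ and every tame search space $Q$,
\[
\lim_{r\to0}\ \sup_{m\ge0}\left|\frac{V_Q(m,r)}{F(\theta(m,r))}-1\right|=0 .
\]
\end{theorem}

Both statements are proved in the Appendix.

\section{Properties of the limit function}\label{sec:F}

\subsection{Unavoidable overlap}

Parallel circular cylinders do not tile $\R^3$, but one might hope to fill the gaps by bending the route. The next theorem excludes this. With Theorem~\ref{thm:main}, it shows that the bound $\min(\theta,1)$ on the value is not always asymptotically attained, even in a cube.

\begin{theorem}\label{thm:gap}
If the norm is Euclidean and $n\ge3$, or if it is strictly convex and $n\ge4$, then $F(1)<1$.
\end{theorem}

\begin{example}
An assumption on the norm is needed. For the maximum norm one can take $v=(1,\dots,1)$. The projection of a cube along its main diagonal tiles the hyperplane by a lattice, being similar to the Voronoi cell of the root lattice $A_{n-1}$. Thus $\delta=1$ and $F(\theta)=\min(\theta,1)$ in every dimension.
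\end{example}

\subsection{The Euclidean norm in high dimension}

The lower bound $1-e^{-\theta}$ in Proposition~\ref{prop:F} comes from independent random segments. In high Euclidean dimension, no arrangement of the route does appreciably better.

\begin{theorem}\label{thm:koopman}
Let $F_n$ be the limit function of the Euclidean norm on $\R^n$. There is an absolute constant $C$ such that, for all $n\ge2$ and $\theta\ge0$,
\[
0\le F_n(\theta)-(1-e^{-\theta})\le C\,\frac{(\log n)^{3/2}}{\sqrt n}.
\]
\end{theorem}

In terms of the game, $r$ goes to $0$ first and $n$ goes to infinity afterwards. The proofs of both theorems are in the Appendix.

\appendix
\section{Omitted proofs}

\subsection*{Omitted proofs of Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
A simple search space is a path-connected finite union of planar pieces with disjoint interiors. Each piece is the closed region between the graphs of two distinct continuous functions $f_2\le f_1$ of bounded variation on a compact interval. Two points of a piece are joined by moving vertically to the graph of $f_1$ and then along it. The pieces are closed and their union is connected, so any two points of $Q$ are joined by a curve in $Q$. The boundary of each piece lies on a curve in that piece, made of the two graphs and two vertical segments. Hence a single curve in $Q$ contains $\partial Q$, and it serves as $G_s$ for all $s$.

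Let $Q$ be the closure of a bounded connected Lipschitz domain. Covering $\partial Q$ by finitely many Lipschitz charts gives three standard facts: $Q$ is quasiconvex, $\partial Q$ has finitely many components, and its $s$-separated subsets have $O(s^{1-n})$ points. Take a maximal $s$-separated subset of a component. The graph joining its points at distance at most $2s$ is connected, because the component is. Realize the edges of a spanning tree by curves in $Q$ of length $O(s)$, and go around the tree. Joining the resulting curves for the different components gives $G_s$.

Now let $Q$ be regular. Since $\partial Q+B_s\subset G_s+B_{(C+1)s}$, Lemma~\ref{lem:tube} gives $\lambda(\partial Q+B_s)=O(s)$. In particular $\lambda(\partial Q)=0$. The segment from a point of $Q$ to a nearest point of $\partial Q$ lies in $Q$. So any two points of $Q$ are joined, through $G_1$, by a curve of bounded length. This gives the tameness condition for bounded $k$.

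For large $k$, cut $G_s$ into $O(s^{1-n})$ arcs of length at most $s$, and take a grid of cubes of diameter $s$. A point of $Q$ either lies in one of the $O(s^{-n})$ grid cubes contained in $Q$, or is within $s$ of $\partial Q$. In the second case it is joined in $Q$ to one of the arcs by a curve of length $O(s)$. Thus $Q$ is a union of $O(s^{-n})$ sets, in each of which any two points are joined in $Q$ by a curve of length $O(s)$. Take for $s$ a large constant times $k^{-1/n}$ and apply the pigeonhole principle.
\end{proof}

\subsection*{Omitted proofs of Section~\ref{sec:value}}

We first record standard tools for joining many curves into one.

\begin{lemma}\label{lem:join}
\begin{itemize}
\item[i)] Let $\Gamma_1,\dots,\Gamma_N$ be curves in $Q$, and let $G$ be a curve in $Q$ through all their endpoints. There is a closed curve in $Q$, of length at most $\sum_i\len\Gamma_i+2\len G$, which runs through each $\Gamma_i$ without interruption, in one direction or the other.
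\item[ii)] If $Q$ is tame, any $N$ points of $Q$ lie on a curve in $Q$ of length $O(N^{1-1/n})$. In a cube of side $R$ the bound is $O(RN^{1-1/n})$.
\item[iii)] If $Q$ is regular and $r\le1$, any $N$ points of $Q$ within $2r$ of $\partial Q$ lie on a curve in $Q$ of length $O(r^{2-n}+Nr)$.
\end{itemize}
\end{lemma}

\begin{proof}
For i), list the endpoints with multiplicity as $z_1,\dots,z_{2N}$, in their order along $G$. Regard them as distinct vertices, and the $\Gamma_i$ as edges. Add the arc of $G$ from $z_j$ to $z_{j+1}$ once if $j$ is odd and twice if $j$ is even. The resulting multigraph is connected and has even degrees, so it has an Eulerian tour.

For ii), join two of the points by a curve of length at most $CN^{-1/n}$, discard one of the two, and repeat. This gives a spanning tree of length at most $C\sum_{k\le N}k^{-1/n}\le2CN^{1-1/n}$, and we go around it. The statement on cubes follows by scaling.

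For iii), follow $G_r$ and make a detour of length $O(r)$ to each point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lanes}]
The upper bound is Lemma~\ref{lem:tube}. For the lower bound, let $\Lambda\subset v^\perp$ be a packing lattice for $K$ of density $\delta$. The lattice $\Lambda+\Z v$ has covolume $\sigma/\delta$. Put $\beta=\lambda(\partial Q+B_{ar})$, where $a$ is $3$ plus the diameter of a fundamental parallelepiped of this lattice. Then $\beta\to0$ as $r\to0$, and $\beta=O(r)$ if $Q$ is regular.

\emph{The walk.} Choose $u$ uniformly in a fundamental cell of $\Lambda$. The points of $r(u+\Lambda+\Z v)$ cut the lines $r(u+x)+\R v$, $x\in\Lambda$, into segments of length $r$. Keep the segments contained in $Q$, and call a maximal run of consecutive kept segments a \emph{lane}. Counting lattice points in $Q$ by volume, the total length of the lanes is at most
\[
\frac{\delta}{\sigma r^{n-1}}(\lambda(Q)+\beta).
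\]
The ends of the lanes are lattice points within $r$ of $\partial Q$, so there are $O(r^{-n}\beta)$ of them. Choose also a maximal $r$-separated subset of $\{y\in Q\mid d(y,\partial Q)\le2r\}$, and call its points \emph{posts}. By volume, there are $O(r^{-n}\beta)$ posts.

Join the lanes and posts into a closed curve by Lemma~\ref{lem:join}. Traverse it at unit speed, waiting for a time $2r$ at each post. The joining and waiting take time $O(r^{1-n}\beta^{1-1/n})$, and $O(r^{2-n})$ if $Q$ is regular. After adding further waiting time, we obtain a periodic walk $w_u$ whose period
\[
T=(1+\eta(r))\frac{\delta\lambda(Q)}{\sigma r^{n-1}}
\]
does not depend on $u$. Here $\eta(r)\to0$, and $\eta(r)=O(r)$ if $Q$ is regular. The patroller plays $w_u(s+\cdot)$, with $s$ uniform in $[0,T]$.

\emph{The payoff.} Suppose first that $m\le T-2r$, and fix an attack $(y,t)$. If $w_u$ stays within $r$ of $y$ during a time interval of length $c\le2r$, then the attack is detected with probability at least $(m+c)/T$ over $s$.

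Let $d(y,\partial Q)>2r$. With probability $\delta$ over $u$, one of the lines meets $y+B_r$. Conditionally on this, the line is almost surely unique, and its offset from $y$ in $v^\perp$ is uniform in $rK$. Every segment meeting $y+B_r$ lies in $Q$, so the whole chord cut by $y+B_r$ belongs to one lane. This chord has length at most $2r$, and by Fubini's theorem its mean length is $r\lambda(B)/\sigma$. The probability of detection is therefore at least
\begin{equation}\label{lanepay}
\frac{\delta\,(m+r\lambda(B)/\sigma)}{T}=\frac{\theta(m,r)}{1+\eta(r)}.
\end{equation}
If $d(y,\partial Q)\le2r$, then $y$ is within $r$ of a post. The probability of detection is at least $(m+2r)/T$, which is at least \eqref{lanepay}.

Finally, if $m>T-2r$, then monotonicity and \eqref{lanepay} give
\[
V_Q(m,r)\ge\delta(T-2r)/T=\delta(1-O(r^n)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
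Monotonicity is clear, and Lemma~\ref{lem:tube} gives $F(\theta)\le\min(\theta,1)$. By the same lemma, deleting a final arc of length $L$ from $\Gamma$ removes a volume at most $\sigma L$ from $\Gamma+B$. Hence $f_R$ and $F$ are $1$-Lipschitz.

For the lower bounds, let $\theta>0$ and $\ell=\sqrt R$. Take $N=(1+o(1))\theta R^n/(\sigma\ell)$ segments $[x,x+\ell v]$ with $x\in Q_R$. By Lemma~\ref{lem:join}, joining them adds a length $O(RN^{1-1/n})=o(R^n)$. Since $f_R$ is $1$-Lipschitz, $F(\theta)$ is at least the upper limit of the fraction of $Q_R$ within distance $1$ of the segments. Call a point of $Q_R$ \emph{inner} if its distance to $\partial Q_R$ exceeds $\ell+1$. The other points have volume $o(R^n)$.

If the points $x$ are independent and uniform in $Q_R$, an inner point is missed with probability at most $(1-\sigma\ell/R^n)^N\to e^{-\theta}$. Thus $F(\theta)\ge1-e^{-\theta}$.

Next let $\Lambda\subset v^\perp$ be a lattice of covolume $\lambda_{n-1}(K)/\theta$, and let $x$ range over $(\Lambda+\Z\ell v)\cap Q_R$. All inner points of $\Lambda+K+\R v$ are covered, so $F(\theta)$ is at least the density of the set $\Lambda+K$ in $v^\perp$. For $\theta\le\delta$, a dilate of a densest packing lattice gives $F(\theta)\ge\theta$. A thinnest covering lattice gives $F(\bar\delta)=1$.
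\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that the ratio tends to $1$ along every sequence of pairs $(m,r)$ such that $r\to0$ and $\theta(m,r)\to\theta\in[0,\infty]$. If $\theta=0$, this follows from Theorem~\ref{thm:lanes} and Proposition~\ref{prop:F}. The case $\theta=\infty$ follows from the case $\theta=\bar\delta$ by monotonicity in $m$. So let $0<\theta<\infty$. Then $\sigma r^{n-1}m/\lambda(Q)\to\theta$, and we must prove that $V_Q(m,r)\to F(\theta)$. Fix $\eta\in(0,\theta)$.

\emph{Lower bound.} There are arbitrarily large $R$ for which some curve $\Gamma$ satisfies
\[
\sigma\len\Gamma\le(\theta-\eta)R^n,\qquad
\lambda((\Gamma+B)\cap Q_R)\ge(F(\theta)-2\eta)R^n .
\]
Fix such a pair, and let $D$ be the diameter of $\Gamma\cup Q_R$. Choose $u$ uniformly in $Q_R$. For $z\in R\Z^n$, keep the curve $r(u+z+\Gamma)$ if both it and its cell $r(u+z+Q_R)$ lie in $Q$. At most $\lambda(Q)/(rR)^n$ curves are kept. Take as posts a maximal $r$-separated subset of $\{y\in Q\mid d(y,\partial Q)\le Dr\}$. Since $\lambda(\partial Q)=0$, there are $o(r^{-n})$ posts.

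By Lemma~\ref{lem:join}, the kept curves and the posts lie on a closed curve in $Q$ of length at most
\[
r^{1-n}\left(\frac{(\theta-\eta)\lambda(Q)}{\sigma}+C_1R^{1-n}+o(1)\right),
\]
where $C_1$ depends only on $Q$ and the norm. If $R$ was chosen large enough, this is eventually at most $m$. Repeating the closed curve then detects every attack within distance $r$ of it, whatever its time.

A point $y\in Q$ with $d(y,\partial Q)\le Dr$ is within $r$ of a post. For any other $y\in Q$, the curve of the cell containing $y$ is kept, and the position of $y$ in that cell is uniform. So $y$ is within $r$ of the closed curve with probability at least $F(\theta)-2\eta$. Hence $\liminf V_Q(m,r)\ge F(\theta)-2\eta$.

\emph{Upper bound.} As $Q$ is compact, it is covered by grid cubes $D_1,\dots,D_N$ of some side $a$, with
\[
\lambda(Q)\le Na^n\le(1+\eta)\lambda(Q).
\]
Fix a large $\ell$, and let $w$ be any walk. Cut $w|_{[0,m]}$ into $M\le m/(\ell r)+1$ arcs of length at most $\ell r$. Assign each arc to one cube containing its starting point, and let $E_i$ be the union of the arcs assigned to $D_i$. Since $E_i+B_r\subset D_i+B_{(\ell+1)r}$, we have, uniformly in $w$,
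\begin{equation}\label{cut}
\lambda(w([0,m])+B_r)\le S+o(1),\qquad S=\sum_{i=1}^N\lambda((E_i+B_r)\cap D_i).
\end{equation}

Tile $Q_{Na}$ by $N^{n-1}$ translates of each $D_i$, translating the assigned arcs along with the cubes. For small $r$, all $N^{n-1}M$ arcs lie in a cube of side $2Na$. Lemma~\ref{lem:join} joins them into a curve of length
\[
L\le N^{n-1}m+C_2r^{1-n}\ell^{1/n-1},
\]
where $C_2$ is independent of $\ell$, $r$ and $w$. The $r$-neighborhood of this curve covers a fraction at least $S/(Na^n)$ of $Q_{Na}$. Dilate by $1/r$ and put $R=Na/r$. If $\ell$ was chosen large enough, then eventually
\[
\frac{\sigma L/r}{R^n}\le\frac{\sigma r^{n-1}m}{Na^n}+\frac{\sigma C_2\ell^{1/n-1}}{(Na)^n}\le\theta+\eta .
\]
Therefore $S\le Na^nf_R(\theta+\eta)$. By \eqref{cut}, the uniform attack at time $0$ gives
\[
\limsup V_Q(m,r)\le(1+\eta)F(\theta+\eta).
\]
Letting $\eta\to0$ in both bounds completes the proof.
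\end{proof}

\subsection*{Omitted proofs of Section~\ref{sec:F}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that $F(1)=1$. Along a sequence $R\to\infty$ there are curves $\Gamma$ with $\sigma\len\Gamma\le R^n$ and $\lambda(Q_R\setminus(\Gamma+B))=o(R^n)$. We extract from them an exact tiling of an open set by tubes, and show that no such tiling exists.

\emph{Step 1: a good window.} Choose $a$ with $B\subset[-a,a]^n$. Put $\kappa=2^{n+5}$, fix $s\ge4a\kappa$ with $s^n>4\lambda(B)$, and let $\ell=s^n/(4\sigma)$. Cut $\Gamma$ into consecutive arcs $A_1,\dots,A_M$ of length at most $\ell$, with $M\le4R^n/s^n+1$. Let $x_j$ be the starting point of $A_j$, and set
\[
S_j=(A_j+B)\setminus(x_j+B),\qquad h=\sum_j\one_{S_j}.
\]
Lemma~\ref{lem:tube} gives $\int h\le R^n$. A point of $(\Gamma+B)\setminus(x_1+B)$ belongs to $S_j$ for the first $j$ such that it belongs to $A_j+B$. Hence
\[
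\int_{Q_R}|h-1|=\int_{Q_R}(h-1)+2\lambda(Q_R\cap\{h=0\})=o(R^n).
\]

Let $W=x+(0,s)^n$, with $x$ uniform in $[0,R-s]^n$. The expectation of $\int_W|h-1|$ tends to $0$. The expected number of tubes $A_j+B$ meeting $W$ is bounded. The expected number of balls $x_j+B$ meeting $W$ is at most $M(s+2a)^n/(R-s)^n$, which is at most $\kappa/4$ for large $R$. By Markov's inequality we can choose $W$, for each large $R$, so that $\int_W|h-1|\to0$, boundedly many tubes meet $W$, and at most $\kappa$ of the balls meet $W$.

\emph{Step 2: an exact tiling.} Translate $W$ to $(0,s)^n$ and pass to a subsequence. By Ascoli's theorem, the arcs whose tubes meet $W$ converge uniformly to curves $\alpha_1,\dots,\alpha_J$ of length at most $\ell$. We may assume that the set $I\subset\{1,\dots,J\}$ of arcs whose starting ball meets $W$ does not vary, and $|I|\le\kappa$. For $i=1,2$, let $E_i$ be the set of $c\in(0,s)$ at distance more than $a$ from the $i$th coordinate of $\alpha_j(0)$ for every $j\in I$. Put
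\[
\Omega=\{y\in W\mid y_1\in E_1\text{ or }y_2\in E_2\}.
\]
Each $E_i$ is open and has measure at least $s-2a\kappa\ge s/2$. So $\Omega$ is open and $\lambda(\Omega)\ge s^n/2$. It is connected, because every slice $\{y_1=c\}$ of $W$ meets every slice $\{y_2=c'\}$.

The closed tubes $T_j=\alpha_j+B$ cover $\Omega$, since otherwise $h=0$ on a fixed ball in $W$ for all large $R$. The open tubes $U_j=\alpha_j+\operatorname{int}B$ are pairwise disjoint in $\Omega$. Indeed, each point of $\Omega$ has a neighborhood that eventually misses all the starting balls, so an overlap would give $h\ge2$ on a fixed ball in $W$.

\emph{Step 3: the contact set.} We have $\lambda(T_j)\le s^n/4+\lambda(B)<\lambda(\Omega)$, so no tube contains $\Omega$. By connectedness two of them, say $T_1$ and $T_2$, meet in $\Omega$. An open ball in $\Omega$ around a common point contains points $p\in U_1$ and $q\in U_2$. For every small $z$ orthogonal to $q-p$, the segment $[p+z,q+z]$ lies in $\Omega$, starts in $U_1$, and ends in $U_2$, hence outside $T_1$. Its last point in $T_1$ belongs to another closed tube. Projecting along $q-p$, we see that for some $j\ne1$ the set $T_1\cap T_j\cap\Omega$ has positive $(n-1)$-dimensional Hausdorff measure.

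Let $y$ be in this set, with $y\in(b+B)\cap(b'+B)$, $b\in\alpha_1$ and $b'\in\alpha_j$. If the interiors of these balls met, then by convexity they would meet arbitrarily near $y$, contrary to Step 2. So $\|b-b'\|=2$, and strict convexity gives $y=(b+b')/2$. Parametrize both curves by arc length, and let
\[
Z=\{(t,t')\mid\|\alpha_1(t)-\alpha_j(t')\|=2\}\subset\R^2 .
\]
We have shown that a Lipschitz image of $Z$ has positive $(n-1)$-dimensional measure. This is impossible for $n\ge4$.

For $n=3$ and the Euclidean norm, it forces $Z$ to have positive area. Write $Z_t=\{t'\mid(t,t')\in Z\}$ and $Z^{t'}=\{t\mid(t,t')\in Z\}$, and let $\lambda_1$ be Lebesgue measure on $\R$. Then
\[
\iiint\lambda_1(Z_{t_1}\cap Z_{t_2}\cap Z_{t_3})\,dt_1\,dt_2\,dt_3=\int\lambda_1(Z^{t'})^3\,dt'>0 .
\]
Under an arc length parametrization, the preimage of a point is null. Hence there are three distinct points of $\alpha_1$, and infinitely many points of $\alpha_j$ at distance $2$ from all three. But three distinct spheres of equal radius in $\R^3$ have at most two common points. This is a contradiction.
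\end{proof}

For Theorem~\ref{thm:koopman} we need a correlation inequality for convex sets that are large but not symmetric. Let $g$ be a standard Gaussian vector in $\R^n$, with law $\gamma$ and density $\varphi$. We use three known results.
\begin{itemize}
\item[(a)] If $H$ and $H'$ are convex and symmetric about $0$, then $\gamma(H\cap H')\ge\gamma(H)\gamma(H')$ \citep{R}. Integrating over level sets and using induction, $\E\prod_jh_j(g)\ge\prod_j\E h_j(g)$ for bounded even log-concave functions $h_j\ge0$.
\item[(b)] Marginals of log-concave functions are log-concave \citep{P}.
\item[(c)] If $q$ is a bounded probability density on $\R^n$ with mean $0$ and finite covariance, then $N^{n/2}q^{*N}(0)$ has a positive limit as $N\to\infty$. This is the local limit theorem \citep[Theorem 19.1]{BR}.
\end{itemize}
The next lemma is close to the correlation inequality for centered sets of \citet{NT}. The use of repeated self-convolution, and of an exponential tilt to center a set, follows that paper and \citet{M}.

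\begin{lemma}\label{lem:gauss}
Let $H_1,\dots,H_M\subset\R^n$ be convex, with $p_j=1-\gamma(H_j)\le\eta\le1/24$ for all $j$. Then $H=\bigcap_jH_j$ satisfies
\[
\gamma(H)\ge\exp\Big(-(1+5\sqrt\eta)\sum_jp_j\Big).
\]
\end{lemma}

\begin{proof}
Put $Z_j(\xi)=\E[\one_{H_j}(g)e^{\langle\xi,g\rangle}]$, and write $\langle\xi,g\rangle=|\xi|X$ with $X$ standard normal. H\"older's inequality gives
\[
\E[\one_{H_j}X]=-\E[\one_{H_j^c}X]\ge-3^{1/4}p_j^{3/4},\qquad
\E[\one_{H_j}X_+^2]\ge\tfrac12-\sqrt{3p_j/2}\ge\tfrac14 .
\]
Since $e^t\ge1+t+t_+^2/2$, it follows that
\begin{equation}\label{tilt}
Z_j(\xi)\ge1-p_j-3^{1/4}p_j^{3/4}|\xi|+\frac{|\xi|^2}{8}\ge1-p_j-4p_j^{3/2}\ge e^{-p_j-5p_j^{3/2}}.
\end{equation}
The last step uses $1-x\ge e^{-x-x^2}$ on $[0,1/2]$. In particular $Z_j$ attains a minimum $z_j$ at some $\xi_j$. Its gradient vanishes there, so the bounded probability density $q_j=\one_{H_j}e^{\langle\xi_j,\cdot\rangle}\varphi/z_j$ has mean $0$. By \eqref{tilt}, it remains to prove that $\gamma(H)\ge\prod_jz_j$.

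For log-concave $f:\R^n\to[0,1]$ define
\[
Tf(x)=\E\left[f\Big(\frac{x+g}{\sqrt2}\Big)f\Big(\frac{x-g}{\sqrt2}\Big)\right].
\]
The operator $T$ is monotone, and by (b) it preserves this class of functions. The integrand is even and log-concave in $g$, so (a) gives $T(\prod_jf_j)\ge\prod_jTf_j$. By induction,
\begin{equation}\label{iterate}
T^k\one_H\ge\prod_jT^k\one_{H_j}\qquad(k\ge1).
\end{equation}
A change of variables shows that $Tf(x)\varphi(x)=2^{n/2}(f\varphi)^{*2}(\sqrt2x)$. Hence, with $N=2^k$,
\[
T^kf(0)=N^{n/2}(f\varphi)^{*N}(0)/\varphi(0).
\]
For $f=\one_H$ this is at most $N^{n/2}\gamma(H)^{N-1}$, as we may bound one factor of the convolution by $\varphi(0)$. For $f=\one_{H_j}$ it equals $z_j^NN^{n/2}q_j^{*N}(0)/\varphi(0)$. Evaluate \eqref{iterate} at $0$, take $N$th roots and let $k\to\infty$. By (c) we obtain $\gamma(H)\ge\prod_jz_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:koopman}]
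The lower bound is in Proposition~\ref{prop:F}. For the upper bound we may assume that $n$ is large, and that $\theta\le n$, since otherwise $e^{-\theta}\le e^{-n}$. All constants in $O(\cdot)$ below are absolute. Put
\[
\varepsilon_n=\frac{(\log n)^{3/2}}{\sqrt n},\qquad s=32\sqrt{\log n},\qquad \tau=\frac sn,\qquad b=\tau^2\big(n-2\sqrt{n\log n}\big).
\]
Then $s^2/(2n)\le b\le1/2$. The standard chi-square bound $\Prob(|g|^2\le n-2\sqrt{nx})\le e^{-x}$ gives
\begin{equation}\label{chi}
\Prob(\tau^2|g|^2<b)\le1/n .
\end{equation}

Let $\Gamma$ be a curve with $\sigma\len\Gamma\le\theta R^n$. Cut it into arcs $A_1,\dots,A_M$ of length at most $1$, with $M\le\theta R^n/\sigma+1$. We displace a point $y$ by $\tau g$ and estimate the probability that it is left uncovered. Define the convex sets
\[
H_j(y)=\{z\in\R^n\mid |y-x|^2+2\tau\langle z,y-x\rangle+b>1\text{ for all }x\in A_j\},
\]
and let $p_j(y)=1-\gamma(H_j(y))$. If $g$ belongs to every $H_j(y)$ and $\tau^2|g|^2\ge b$, then $y+\tau g\notin\Gamma+B$.

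\emph{Step 1: the integral of $p_j$.} Put $X=\tau^2|g|^2-b$. Then $g\notin H_j(y)$ exactly when $d(y+\tau g,A_j)^2\le1+X$. As $1+X\le e^X$, Fubini's theorem and Lemma~\ref{lem:tube} give
\[
\int_{\R^n} p_j(y)\,dy\le\sigma\,\E e^{(n-1)X/2}+\lambda(B)\,\E e^{nX/2}.
\]
For $0\le k\le n$ we have $k\tau^2\le1/2$, and therefore
\[
\E e^{kX/2}=e^{-kb/2}(1-k\tau^2)^{-n/2}\le\exp\Big(k\tau^2\sqrt{n\log n}+\frac{nk^2\tau^4}{2}\Big)=1+O(\varepsilon_n).
\]
Here $\sigma$ is the volume of the unit ball of $\R^{n-1}$, so $\lambda(B)/\sigma=O(n^{-1/2})$. Thus
\begin{equation}\label{mean}
\int_{\R^n} p_j(y)\,dy\le\sigma(1+O(\varepsilon_n)).
\end{equation}

\emph{Step 2: each $p_j(y)$ is small for most $y$.} Let $D=\sqrt{1-b/2}\in[1/2,1]$, and suppose that $y\notin\Gamma+B_D$. If $g\notin H_j(y)$, then for some $x\in A_j$, with $\rho=|x-y|>D$,
\[
\Big\langle g,\frac{x-y}{\rho}\Big\rangle\ge\frac1{2\tau}\Big(\rho-\frac{1-b}{\rho}\Big)\ge\frac{b}{4\tau D}\ge\frac s8 .
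\]
As $x$ runs along $A_j$, the unit vector $(x-y)/|x-y|$ describes a curve $e(t)$ of length at most $2$. The variable $Y=\max_t\langle g,e(t)\rangle$ is a $1$-Lipschitz function of $g$. It is at most $\langle g,e(0)\rangle+\int|\langle g,e'(t)\rangle|\,dt$, so $\E Y\le2$. Gaussian concentration yields
\[
p_j(y)\le\Prob(Y\ge s/8)\le e^{-(s/8-2)^2/2}\le1/n .
\]
Moreover $D^{n-1}\le e^{-(n-1)b/4}\le e^{-s^2/16}\le n^{-2}$. By Lemma~\ref{lem:tube} and $\theta\le n$, the excluded set $\Gamma+B_D$ has volume at most $R^n/n+\lambda(B)$.

\emph{Step 3: averaging.} Let $y$ be uniform in $Q_R$ and independent of $g$. Apply Lemma~\ref{lem:gauss} with $\eta=1/n$ whenever $y\notin\Gamma+B_D$, and use \eqref{chi}. Then apply Jensen's inequality and \eqref{mean}. As $R\to\infty$ we obtain, uniformly in $\Gamma$,
\begin{align*}
\Prob(y+\tau g\notin\Gamma+B)
&\ge\E\exp\Big(-(1+5n^{-1/2})\sum_jp_j(y)\Big)-\frac2n-o(1)\\
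&\ge e^{-\theta(1+O(\varepsilon_n))}-\frac2n-o(1).
\end{align*}
The total variation distance between the laws of $y+\tau g$ and $y$ tends to $0$ as $R\to\infty$. So the same bound holds for the fraction of $Q_R$ outside $\Gamma+B$. Finally, $e^{-\theta}-e^{-\theta(1+\varepsilon)}\le\varepsilon\theta e^{-\theta}\le\varepsilon$ for all $\varepsilon\ge0$. Hence $1-F_n(\theta)\ge e^{-\theta}-O(\varepsilon_n)$.
\end{proof}

\end{document}
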